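# What can be learned from likelihood gambles

Claude

*Autonomous unpublished manuscript*

## Abstract

Likelihood gambles let a decision maker price actions from data without a prior on models. This paper determines when those prices approach the true values. We consider outcomes that depend on covariates and have probabilities bounded away from zero. A continuous pricing rule learns every class of models that any method can learn if and only if it ignores ambiguity whenever no single further observation could displace the most likely model. For the preferences studied by Giang [11] this is an explicit condition on ambiguity attitude, and every constant ambiguity premium violates it. With two outcomes, the preferences that satisfy it attain the best worst-case rate of any rule based on likelihood gambles. We identify this rate for every entropy function of logarithmic to polynomial growth. It matches the Bayesian rate for small classes and is strictly slower for large ones.

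## 1 Likelihood gambles and learning

Giang and Shenoy [11, 12] describe an action by the likelihood of each model together with the action's expected utility under that model. Their proposal is that this description suffices for choosing an action. In [11] the resulting prices are compared with Bayesian prices for a coin of unknown bias. We ask whether they can replace Bayesian prices in general.

Each case, for example a patient, has a *covariate* $z$ and an *outcome* $y$ in a finite set of size $m$. A *class* $\Theta$ indexes models $f_\theta(y|z)$. The cases $(Z_1,Y_1),\dots,(Z_n,Y_n),(Z,Y)$ are independent. Their covariates have an unknown distribution $\mu$, and their outcomes follow an unknown model $f^*=f_{\theta^*}$ with $\theta^*\in\Theta$. The decision maker sees everything except $Y$. An action $a$ pays utility $a(Y)\in[0,1]$. Put

$$L_\theta=\prod_{i=1}^n f_\theta(Y_i|Z_i),\qquad \ell_\theta=\frac{L_\theta}{\sup_{\theta'}L_{\theta'}},\qquad \mathbf E_\theta(a)=\sum_y a(y)f_\theta(y|Z).$$

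The action is described by

$$G(a)=\{(\ell_\theta,\mathbf E_\theta(a))\mid\theta\in\Theta\}.$$

In general, a *gamble* is a set of *prospects* $(\ell,v)\in[0,1]^2$ with $\sup\ell=1$. The parameter and covariate spaces are standard Borel, and $f$ is jointly Borel. Thus suprema over $\Theta$ are universally measurable and measurable selections exist. All procedures are assumed measurable.

**Definition 1** *A pricing rule $\Pi$ assigns a number in $[0,1]$ to each gamble. Its risk is*

$$R_n(\Pi;\theta^*,\mu)=\mathbb E\sup_a\big|\Pi(G(a))-\mathbf E_{\theta^*}(a)\big|^2 .$$

*It learns $\Theta$ if $\sup_{\theta^*,\mu}R_n\to0$. A class is learnable if the same holds for some method that may use the data and the class in any way, for instance through a prior. A class is positive if $\inf_{\theta,y,z}f_\theta(y|z)>0$.*

Choosing the action with the highest price loses at most twice the largest pricing error. A rule that learns therefore solves all decision problems about the new case at once.

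The *hull* of $G$ is the smallest closed subset of $[0,1]^2$ that contains $G$ and $\{0\}\times[0,1]$, and that contains $(\ell',v)$ whenever it contains $(\ell,v)$ and $0\le\ell'\le\ell$. These properties, and that of meeting the line $\ell=1$, pass to Hausdorff limits. So the hulls form a compact metric space.

**Definition 2** *A pricing rule is continuous if it is a continuous function of the hull.*

A continuous rule disregards a less likely copy of a prospect. It reacts little to small changes in likelihoods or values, and to models that are nearly refuted. We do not assume the axioms of [11] until Section 3.

**Definition 3** *The bracket of a gamble has endpoints*

$$\underline v(G)=1-\sup_{(\ell,v)\in G}\ell(1-v),\qquad \overline v(G)=\sup_{(\ell,v)\in G}\ell v .$$

*The gamble is settled at $p$ if $\underline v(G)=\overline v(G)=p$. A rule is bracketed if $\underline v(G)\le\Pi(G)\le\overline v(G)$ for all $G$.*

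Both endpoints are continuous. The hull contains some $(1,v)$, and every such $v$ lies in the bracket.

To interpret the definition, read $v$ as a model's probability of success at the next trial. A success turns the likelihood $\ell$ into $\ell v$, and a failure turns it into $\ell(1-v)$. A gamble is settled at $p$ when a model with value $p$ is most likely now and remains so after either result. Rival models may still have substantial likelihood.

## 2 Characterization

**Theorem 1** *A continuous pricing rule learns every learnable positive class if and only if*

$$\Pi(G)=p\quad\text{whenever } G \text{ is settled at } p. \tag{1}$$

*Necessity already holds for classes with two outcomes. Every bracketed rule, continuous or not, learns every learnable positive class.*

We call (1) the *one-observation principle*. The proof needs two lemmas, of which the first uses standard arguments. Define

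$$d_\mu(\theta,\theta')^2=\int\max_y|f_\theta(y|z)-f_{\theta'}(y|z)|^2\,d\mu(z),$$

and write $d_n$ when $\mu$ is replaced by the empirical distribution of $Z_1,\dots,Z_n$. The *entropy* $H_\Theta(u)$ is the logarithm of the supremum, over $\mu$, of the number of models that can be chosen with pairwise $d_\mu$-distances greater than $u$. Let

$$T_\gamma=\{\theta\mid L_\theta\ge\gamma L_{\theta^*}\},\qquad e_n=\mathbb E\sup_{\theta\in T_1}d_n(\theta,\theta^*)^2 .$$

**Lemma 1** *A class is learnable if and only if $H_\Theta(u)<\infty$ for all $u>0$. In that case, for each $\gamma\in(0,1]$, the suprema of $d_\mu(\theta,\theta^*)$ and $d_n(\theta,\theta^*)$ over $T_\gamma$ tend to zero in probability, uniformly in $\theta^*$ and $\mu$. In particular $e_n\to0$ uniformly.*

*Proof.* Suppose a method has risk at most $u^2/16$ at sample size $n$. Its prices for bets on single outcomes define an estimate that lies within $d_\mu$-distance $u/2$ of the true model with probability at least $3/4$. For $N$ models with pairwise distances greater than $u$, these events are disjoint. Given the covariates there are only $m^n$ outcome sequences, each of probability at most one under each model. Hence $3N/4\le m^n$.

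Now suppose the entropy is finite. We use the uniform law of large numbers [20, Theorem 2.8.1]. For a uniformly bounded family of functions whose $L_2$ covering numbers at each radius are bounded over all measures, empirical means $P_n$ converge to expectations $P$, uniformly over the family and over $P$. For fixed $\tau>0$ this applies to the functions $\ln(f_\theta+\tau)$ and $\max_y|f_\theta-f_{\theta'}|^2$. Also $P(\ln f^*)^2\le m$, so $P_n\ln f^*-P\ln f^*\to0$ uniformly by Chebyshev's inequality.

For $\theta\in T_\gamma$ we have $P_n\ln(f_\theta+\tau)\ge P_n\ln f^*+(\ln\gamma)/n$. Put $q_\theta=(f_\theta+\tau)/(1+m\tau)$. It follows that

$$\int \mathrm{KL}\big(f^*(\cdot|z)\,\|\,q_\theta(\cdot|z)\big)\,d\mu(z)\le m\tau+o_P(1),$$

uniformly over $T_\gamma$. Since $|q_\theta-f_\theta|\le m\tau$ and $\tau$ is arbitrary, Pinsker's inequality gives the claim for $d_\mu$. The uniform law then gives it for $d_n$. Finally, pricing by any model with $\ell_\theta\ge1/2$ learns the class. ∎

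The next lemma bounds ambiguity about a new case by the error on cases already seen. It holds for every class. Put

$$M(y)=\sup_\theta\ell_\theta f_\theta(y|Z),\qquad \Delta=\sum_y\big(M(y)-f^*(y|Z)\big)_+ .$$

**Lemma 2** *For every action $a$, the bracket of $G(a)$ lies within distance $\Delta$ of $\mathbf E_{\theta^*}(a)$. Moreover,*

$$\mathbb E\sum_y f^*(y|Z)\big(M(y)-f^*(y|Z)\big)_+^2\le e_{n+1}. \tag{2}$$

*If $f^*\ge\delta>0$, then $\mathbb E\Delta^2\le (m/\delta)\,e_{n+1}$.*

*Proof.* We have $\overline v(G(a))\le\sum_y a(y)M(y)\le\mathbf E_{\theta^*}(a)+\Delta$. Applying this to $1-a$ bounds the lower endpoint.

Regard $(Z,Y)$ as case $n+1$. Let $L^+_\theta$ be the likelihood of all $n+1$ cases, and $L^{-i}_\theta$ the likelihood without case $i$. Set

$$M_i=\frac{\sup_\theta L_\theta^+}{\sup_\theta L^{-i}_\theta}.$$

Then $M_{n+1}=M(Y)$. By exchangeability, the left side of (2) is the expectation of

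$$\frac1{n+1}\sum_{i=1}^{n+1}\big(M_i-f^*(Y_i|Z_i)\big)_+^2. \tag{3}$$

Given $\varepsilon\in(0,1)$, choose $\theta$ with $L^+_\theta\ge L^+_{\theta^*}$ and $L^+_\theta\ge(1-\varepsilon)\sup L^+$. This one model satisfies, for all $i$,

$$M_i\le\frac{L^+_\theta}{(1-\varepsilon)L^{-i}_\theta}=\frac{f_\theta(Y_i|Z_i)}{1-\varepsilon}.$$

Letting $\varepsilon\to0$ bounds (3) by the supremum in the definition of $e_{n+1}$. This proves (2). The last assertion follows by Cauchy–Schwarz. ∎

*Proof of Theorem 1. Sufficiency.* On a learnable positive class, Lemmas 1 and 2 give $\mathbb E\Delta^2\to0$ uniformly. Hence bracketed rules learn.

Let $\Pi$ be continuous and satisfy (1). The continuous function $\max\{\overline v(G)-p,\ p-\underline v(G)\}$ is nonnegative and vanishes exactly when $G$ is settled at $p$. By compactness, for each $\varepsilon>0$ there is $\eta>0$ such that $|\Pi(G)-p|\le\varepsilon$ whenever this function is at most $\eta$. So all pricing errors are at most $\varepsilon$ when $\Delta\le\eta$, and $\Pi$ learns.

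*Necessity.* We construct classes in which essentially the same settled gamble is presented however large the sample is. First let $0<p<1$, and let $G=\{(\ell_j,v_j)\mid 0\le j\le J\}$ be settled at $p$. Assume $(\ell_0,v_0)=(1,p)$, $\ell_j>0$ and $0<v_j<1$. Define

$$\lambda_j=\max\Big\{\frac{v_j}p,\frac{1-v_j}{1-p}\Big\},\qquad \Lambda=\frac1{\min_j\ell_j},\qquad q_j=p(\Lambda\ell_j)^{1/k}.$$

Here $\lambda_j\ge1$, and being settled means $\ell_j\lambda_j\le1$. Take the integer $k$ large enough that $p\le q_j<1$ for all $j$.

The covariate space is $[0,1]$, and the outcomes are success and failure. A model of *type $j$* has success probability $p$, except at up to one point where it is $v_j$, and at up to $k$ further points where it is $q_j$. The class of all these models is positive.

It also has finite entropy. For any $\mu$, at most $4(k+1)/u^2$ points have mass at least $u^2/(4(k+1))$. Resetting a model to $p$ at all other points moves it by at most $u/2$, and the number of resulting functions is bounded independently of $\mu$. So the class is learnable.

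Let the true model be the constant $p$, and let $\mu$ be uniform. With probability tending to one, all covariates are distinct and the sample has at least $k+1$ successes and one failure. On this event, the largest value of $L_\theta/L_{\theta^*}$ in type $j$ is

$$\lambda_j(q_j/p)^k=\lambda_j\ell_j\Lambda\le\Lambda,$$

with equality for $j=0$. Thus $\sup_\theta L_\theta=\Lambda L_{\theta^*}$.

Consider the bet on success at the new covariate $Z$.

* Models with no exception at $Z$ have value $p$, and their best normalized likelihood is $1$.
* Models of type $j$ that place their single exception at $Z$ have value $v_j$. They forgo the factor $\lambda_j$, so their best normalized likelihood is $\ell_j$.
* Models of type $j$ that place one of their other exceptions at $Z$ have value $q_j$. Their best normalized likelihood is $\ell'_j=\lambda_j(\Lambda\ell_j)^{(k-1)/k}/\Lambda\le1$.

The bet therefore has the same hull as $G_k=G\cup\{(\ell'_j,q_j)\mid 0\le j\le J\}$, which does not depend on $n$. Learning forces $\Pi(G_k)=p$. As $k\to\infty$ we have $q_j\to p$, so the hull of $G_k$ converges to that of $G$. Hence $\Pi(G)=p$.

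Any gamble settled at $p\in(0,1)$ is a limit of gambles of this form. Take finite subsets of its hull that contain $(1,p)$ and have positive likelihoods, and move their values slightly toward $p$. A gamble settled at $0$ or $1$ has the hull of $\{(1,0)\}$ or $\{(1,1)\}$, which is a limit of the hulls of $\{(1,p)\}$. Continuity gives (1) in all cases. ∎

Positivity cannot simply be dropped. Consider the constant success probabilities $0$ and $1$ on $[0,1]$, together with all models obtained by flipping one of them at one point. This class has finite entropy. Under uniform $\mu$ and either constant model, the bet on success is almost surely the gamble $\{(1,0),(1,1),(0,0),(0,1)\}$. No pricing rule learns this class. Theorem 3 below identifies the obstruction.

## 3 Ambiguity attitude

The preferences of [11] are represented by a two-component utility $U(x)=\langle\alpha(x),\beta(x)\rangle$. We take the following form as the definition.

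**Definition 4** *A binary utility is a pair of continuous functions $\alpha,\beta:[0,1]\to[0,1]$ with the following property for some $\rho\in(0,1)$. On $[0,\rho]$, $\alpha$ is strictly increasing and $\beta=1$. On $[\rho,1]$, $\alpha=1$ and $\beta$ is strictly decreasing. The price $\Pi_U(G)$ is the unique $x$ with*

$$\alpha(x)=\sup_{(\ell,v)\in G}\ell\,\alpha(v),\qquad \beta(x)=\sup_{(\ell,v)\in G}\ell\,\beta(v). \tag{4}$$

The price exists because one supremum equals $1$, and the two are at least $\alpha(0)$ and $\beta(1)$ respectively. The rule is continuous because $U$ is a homeomorphism onto its image. The sticky preferences of [11], where $\alpha(0)>0$ or $\beta(1)>0$, are included.

**Theorem 2** *For a binary utility the following are equivalent.*

*(i) $\Pi_U$ learns every learnable positive class.*

*(ii) $\alpha(x)/x$ is nonincreasing on $(0,1]$, and $\beta(x)/(1-x)$ is nondecreasing on $[0,1)$.*

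*(iii) $\Pi_U$ is bracketed.*

*Proof.* Suppose $0<p<q\le1$ and $\alpha(q)/q>\alpha(p)/p$. The gamble

$$\{(1,p),\ (p/q,\,q)\} \tag{5}$$

is settled at $p$. Its price $x$ has $\alpha(x)\ge(p/q)\alpha(q)>\alpha(p)$, so $x\ne p$, and (i) fails by Theorem 1. Reflecting $v\mapsto1-v$ treats $\beta$. Thus (i) implies (ii).

Assume (ii), and put $h=\overline v(G)$ and $x=\Pi_U(G)$. Every prospect satisfies $\ell\alpha(v)\le\alpha(h)$. This is clear if $v\le h$. If $v>h>0$, then $\ell\alpha(v)\le\ell v\,\alpha(h)/h\le\alpha(h)$. If $v>h=0$, then $\ell=0$. So $\alpha(x)\le\alpha(h)$.

The hull contains $(1,v)$ for some $v\le h$, so $\beta(x)\ge\beta(h)$. Together these inequalities give $x\le h$. Reflection gives $x\ge\underline v(G)$, proving (iii). Finally, (iii) implies (i) by Theorem 1. ∎

The *ambiguity premium* of [11] is $c(x)=\operatorname{logit}(x)-\ln(\alpha(x)/\beta(x))$. Condition (ii) says that $c(x)+\ln(1-x)$ is nondecreasing on $(0,\rho]$, and that $c(x)-\ln x$ is nondecreasing on $[\rho,1)$.

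**Corollary 1** *A preference that learns every learnable positive class has a strictly increasing ambiguity premium. In particular, the logistic pricing formula of [11] fails to learn some such class for every value of its constant premium.*

The representation (4) itself is compatible with learning. The boundary case of (ii) is $\alpha(x)=\min\{1,x/\rho\}$ and $\beta(x)=\min\{1,(1-x)/(1-\rho)\}$. Solving (4) gives a replacement formula:

$$\Pi_\rho(G)=\sup_{(\ell,v)\in G}\ell\min\{v,\rho\}-\sup_{(\ell,v)\in G}\ell\min\{1-v,1-\rho\}+1-\rho . \tag{6}$$

Every choice of $\rho$ is allowed, so the decision maker may still be ambiguity averse or ambiguity seeking.

From now on there are two outcomes, and $f_\theta(z)$ denotes the probability of success. We can then remove positivity altogether.

**Definition 5** *A $(\gamma,k)$-star consists of points $z_1,\dots,z_k$ and models $\theta_1,\dots,\theta_k$ such that*

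$$f_{\theta_i}(z_i)\ge\gamma,\qquad f_{\theta_i}(z_j)\le1/k\quad(j\ne i),$$

*or such that the same holds for $1-f$. A class has no large stars if, for each $\gamma>0$, there is a $k$ for which it contains no $(\gamma,k)$-star.*

**Theorem 3** *If any binary utility learns $\Theta$, then $\Theta$ is learnable and has no large stars. A binary utility satisfying condition (ii) of Theorem 2 learns every such class.*

So these utilities all learn the same classes, and every other binary utility learns strictly fewer.

*Proof.* Suppose there are $(\gamma,k)$-stars for arbitrarily large $k$. By symmetry we may assume they concern $f$. We may also assume $\gamma\le\rho$. Fix $n$ and take $k$ large, so that the points of the star are distinct. Let $\mu$ be uniform on them and let $\theta^*=\theta_1$.

With probability at least $1-(3n+1)/k$, all observed outcomes are failures and $Z$ is an unobserved point $z_j$ with $j\ne1$. Then $\ell_{\theta_j}\ge L_{\theta_j}\ge1-n/k$. The price $x$ of the bet on success satisfies

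$$\alpha(x)\ge(1-n/k)\alpha(\gamma)>\alpha(\gamma/2),$$

while its true value is at most $1/k$. Letting $k\to\infty$ shows that the worst-case risk is at least $\gamma^2/4$ for every $n$.

For the converse, the rule is bracketed, so it suffices to show that $\Delta\to0$ in probability uniformly. We treat the term for success, since the other is symmetric. Fix $\gamma\in(0,1)$ and a $k$ with no $(\gamma,k)$-star. Put $\eta=1/(2k)$ and choose $\varepsilon>0$ with $k^2\varepsilon^2<\eta^2\gamma$. Let

$$B=\{z\mid f^*(z)<\eta,\text{ and } f_\theta(z)>\gamma\text{ for some }\theta\text{ with }d_\mu(\theta,\theta^*)\le\varepsilon\}.$$

We claim that $\mu(B)<\gamma$. Otherwise draw $z_1,\dots,z_k$ independently from $\mu(\cdot|B)$, and measurably select a witness $\theta_i$ from $z_i$. For $j\ne i$, Markov's inequality bounds the probability of $|f_{\theta_i}(z_j)-f^*(z_j)|>\eta$ by $\varepsilon^2/(\eta^2\gamma)<k^{-2}$. With positive probability none of these events occurs. That produces a $(\gamma,k)$-star, a contradiction.

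Consider the event $M(\text{success})>f^*(Z)+\gamma$. By (2), its intersection with $\{f^*(Z)\ge\eta\}$ has probability at most $e_{n+1}/(\eta\gamma^2)$. On the remainder, some $\theta$ has $\ell_\theta>\gamma$ and $f_\theta(Z)>\gamma$. This $\theta$ lies in $T_\gamma$, so either $Z\in B$ or $\sup_{T_\gamma}d_\mu(\theta,\theta^*)>\varepsilon$. By Lemma 1 the event has probability at most $\gamma+o(1)$, uniformly. Since $\gamma$ is arbitrary, the result follows. ∎

## 4 Pricing accuracy without a prior

We now ask how fast a pricing rule can learn. Let $H$ be continuous and nonincreasing on $(0,1]$, with

$$\ln(e/u)\le H(u)\le Ku^{-K}$$

for some $K$. Define

$$\phi_n(r)=\int_0^r\min\big\{1,\sqrt{H(u)/n}\big\}\,du .$$

The ratio $\phi_n(r)/r$ is continuous, nonincreasing and in $(0,1]$. So there is a unique $r_n\in(0,1]$ with $\phi_n(r_n)=r_n^2$, and $r_n$ is nonincreasing in $n$. Write $\Theta_\delta$ for the models in $\Theta$ with all success probabilities in $[\delta,1-\delta]$.

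**Theorem 4**

*(a) If $H_\Theta\le bH$, every bracketed rule has risk at most $C(b,\delta)\,r_n^2$ for all $\mu$ and all $\theta^*\in\Theta_\delta$.*

*(b) There is a class $\Theta$ with $H_\Theta\le bH$, where $b$ depends only on $K$, such that for all sufficiently large $n$,*

$$\inf_\Pi\ \sup_{\theta^*\in\Theta_{1/4},\,\mu}R_n(\Pi;\theta^*,\mu)\ge c_0r_n^2 .$$

*Here $c_0>0$ is absolute. The infimum is over all pricing rules, including discontinuous rules designed for this class and this $n$.*

*(c) On the class in (b), a Bayesian with one fixed prior has risk at most $C(K)\inf_u\{u^2+H(u)/n\}$ for all $n$, $\mu$ and $\theta^*\in\Theta_{1/4}$.*

Table 1 gives the orders when $H(u)$ is a multiple of $u^{-\omega}$. The Bayesian rate is the usual minimax rate for that entropy [23].

| Entropy exponent | Best pricing rule | Bayesian |
|---|---|---|
| $\omega<2$ | $n^{-2/(2+\omega)}$ | $n^{-2/(2+\omega)}$ |
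| $\omega=2$ | $n^{-1/2}\ln n$ | $n^{-1/2}$ |
| $\omega>2$ | $n^{-1/\omega}$ | $n^{-2/(2+\omega)}$ |

Table 1: Risk with and without a prior

Part (b) shows that for large classes the loss occurs when an action is summarized by its likelihood gamble. No choice of axioms for preferences over gambles can undo it.

*Proof of (a).* By Lemma 2 it suffices to show $e_n\le Cr_n^2$. Condition on the covariates. Use the empirical inner product and norm, and put $g_\theta=f_\theta-f^*$. Let $\xi_i=1/f^*(Z_i)$ after a success and $\xi_i=-1/(1-f^*(Z_i))$ after a failure. The $\xi_i$ are independent and centered, and $1\le|\xi_i|\le1/\delta$.

The likelihood ratio of case $i$ is $1+\xi_ig_\theta(Z_i)\le1/\delta$. Since $\ln(1+x)\le x-\delta x^2/2$ for $0<1+x\le1/\delta$, we obtain

$$\tfrac\delta2\|g_\theta\|^2\le\langle\xi,g_\theta\rangle\qquad(\theta\in T_1). \tag{7}$$

Let $S(t)=\sup\{\langle\xi,g_\theta\rangle\mid\|g_\theta\|\le t\}$. We claim that $\mathbb E S(t)^4\le C\phi_n(t)^4$ for $t\le1$. If $H(t)\ge n$, this follows from $0\le S(t)\le t/\delta=\phi_n(t)/\delta$.

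Otherwise choose $u_0<t$ with $H(u_0)=n$. Replace the index set by a maximal $u_0$-separated subset containing $0$. This changes the supremum by at most $u_0/\delta\le\phi_n(t)/\delta$. The subset has log covering numbers at most $b\min\{n,H(u)\}$.

We use Dudley's tail bound [21, Theorem 8.1.6]. A process whose increments have subgaussian norm at most $\sigma_0$ times the distance has oscillation at most

$$C\sigma_0\Big(\int_0^\infty\sqrt{\ln N(u)}\,du+s\cdot\mathrm{diam}\Big)$$

with probability at least $1-2e^{-s^2}$, where $N(u)$ is the covering number. Here $\sigma_0=C/(\delta\sqrt n)$, and $t/\sqrt n\le\phi_n(t)$ because $H\ge1$. The claim follows.

Put $D=\sup_{T_1}\|g_\theta\|\le1$. For $r_n\le t\le 1$, (7) and $\phi_n(t)\le r_nt$ give

$$\Pr(t/2<D\le t)\le\Pr\big(S(t)\ge\delta t^2/8\big)\le C(r_n/t)^4.$$

Summing over $t=2^{-j}\ge r_n$ yields $\mathbb ED^2\le Cr_n^2$. ∎

*Proof of (b).* We build two families of models, one of which can fit noise. Its gain from overfitting will offset the evidence against it, leaving gambles distributed almost as if it were true.

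*Step 1: the class.* Splitting the integral $\phi_n(r_n)$ at $r_n^2/2$ gives

$$n\le4H(r_n^2/2)/r_n^2\le C(K)\,r_n^{-2K-2}. \tag{8}$$

Fix $n$, and write $r=r_n$ and $\kappa=10^{-3}$. For $k\ge0$ put

$$u_k=r2^{-k},\qquad h_k=\lfloor\min\{n,H(u_k)\}\rfloor,\qquad J_k=h_k-h_{k-1},$$

with $h_{-1}=0$. Only finitely many $J_k$ are nonzero. Let $Q=\sum_ku_k\sqrt{J_k/n}$. Comparing sums with the integral $\phi_n(r)$ gives $Q\le2r^2$ and

$$r^2\le\sum_ku_k\sqrt{2h_k/n}\le\sqrt2\sum_ku_k\sum_{j\le k}\sqrt{J_j/n}=2\sqrt2\,Q. \tag{9}$$

Let $W_n$ be a copy of $[0,1)$. Let $\mathcal G_n$ consist of the functions

$$g=\kappa\sum_{k:J_k>0}u_kg_k$$

on $W_n$, where $g_k$ is constant, with value $\pm1$, on each of $J_k$ equal cells. Then $|g|\le2\kappa r$. Extend $g$ by zero outside $W_n$.

The covariate space is the disjoint union of $\mathbb R$, all the $W_n$, and two points $z_0,z_1$. A model is a tuple $(j,g,t,t')$ with $j\in\{0,1\}$ and $t,t'\in[0,1]$. If $j=0$ then $g=0$. If $j=1$ then $g\in\{0\}\cup\bigcup_n\mathcal G_n$. The success probability is

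* $\sigma((2j-1)\bar s)$ at $s\in\mathbb R$, where $\sigma(s)=1/(1+e^{-s})$ and $\bar s$ is $s$ clipped to $[-1,1]$;
* $\frac12+g$ on the sets $W_n$;
* $t$ at $z_0$, and $t'$ at $z_1$.

We cover this class in supremum norm at radius $u/2$. Deleting the terms with $u_k<u$ changes $g$ by at most $2\kappa u$, and leaves at most $2^{H(u)}$ functions from each $\mathcal G_n$. If $r_n<u$ it leaves only zero. By (8), at most $C(K)u^{-2K-2}$ indices have $r_n\ge u$. Each of $t,t'$ needs at most $2/u$ values. Since $H(u)\ge\ln(e/u)$, every set with pairwise supremum distances greater than $u$ has at most $e^{bH(u)}$ members. In particular $H_\Theta\le bH$.

*Step 2: the gain from overfitting.* Suppose each case falls in $W_n$ with probability $1/3$, is uniform there, and then has a fair outcome. Code outcomes as $Y_i\in\{0,1\}$ and put

$$A=\max_{g\in\mathcal G_n\cup\{0\}}\ \sum_{i:Z_i\in W_n}\ln\big(1+2(2Y_i-1)g(Z_i)\big).$$

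For a cell $I$ at level $k$, let $S_{k,I}$ be the sum of $2Y_i-1$ over the cases in $I$. Using $x-x^2\le\ln(1+x)\le x$ for $|x|\le 4\kappa r$, we get

$$A^+-16\kappa^2r^2n\le A\le A^+,\qquad A^+=2\kappa\sum_ku_k\sum_I|S_{k,I}| .$$

The variable $S_{k,I}$ has variance $V=n/(3J_k)\ge1/3$ and fourth moment at most $V+3V^2\le6V^2$. Hölder's inequality gives $\sqrt{V/6}\le\mathbb E|S_{k,I}|\le\sqrt V$. With the bounds on $Q$, this yields

$$\kappa r^2n/6\le\mathbb EA^+\le4\kappa r^2n/\sqrt3 .$$

Consequently $\nu=3\,\mathbb EA/(2n)$ satisfies

$$\kappa r^2/5\le\nu\le4\kappa r^2. \tag{10}$$

Changing one case changes $A$ by at most $10\kappa r$. A function of independent variables with bounded differences $c_i$ has variance at most $\frac14\sum c_i^2$ [5, Corollary 3.2]. Hence

$$\operatorname{Var}A\le25\kappa^2r^2n. \tag{11}$$

*Step 3: two situations.* In situation $j\in\{0,1\}$ the true model is $(j,0,\frac12,\frac12)\in\Theta_{1/4}$. In both, the covariate lies in $\mathbb R$ with probability $1/3$, and then has the normal distribution $\mathcal N(\nu,2\nu)$. In situation $0$, the remaining mass is divided equally between $z_0$ and the uniform distribution on $W_n$. In situation $1$, all of it is at $z_0$.

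The log ratio of the maximal likelihoods of the families $j=1$ and $j=0$ is

$$\mathcal L=A+\sum_{i:Z_i\in\mathbb R}(2Y_i-1)\bar Z_i,$$

where $A=0$ in situation $1$. If $z_0$ has been observed, varying $t$ produces every likelihood between zero and the maximum of each family. The bet on success at $Z=s\in[-1,1]$ is then exactly

$$\big([0,\min\{1,e^{\mathcal L}\}]\times\{\sigma(s)\}\big)\ \cup\ \big([0,\min\{1,e^{-\mathcal L}\}]\times\{\sigma(-s)\}\big). \tag{12}$$

It depends on the sample only through $\mathcal L$. The probability that $z_0$ is not observed tends to zero. By (8) and (10), $\nu$ decays at least polynomially in $n$, so the probability that any sampled covariate is clipped also tends to zero. We may therefore compare the distributions of $\mathcal L$ without clipping.

The density $\psi$ of $\mathcal N(\nu,2\nu)$ satisfies $\psi(-x)=e^{-x}\psi(x)$. In situation $1$, a term $(2Y_i-1)Z_i$ thus has density $(\psi(x)+\psi(-x))\sigma(x)=\psi(x)$. In situation $0$ it has density $\psi(-x)$.

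Let $N$ be the number of cases in $\mathbb R$. It has the same binomial distribution in both situations. Given $N$ and $A$,

$$\mathcal L\sim\mathcal N(A-\nu N,\,2\nu N)\ \text{ in situation }0,\qquad \mathcal L\sim\mathcal N(\nu N,\,2\nu N)\ \text{ in situation }1 .$$

In situation $0$, the difference of the means, $A-2\nu N$, has expectation zero by the choice of $\nu$. By (11), its expected absolute value is at most $(5\kappa r+\nu)\sqrt n$.

Two normal distributions with common variance $V$ have total variation distance at most the difference of their means divided by $\sqrt{2\pi V}$. So the distance between the two distributions of $\mathcal L$ is at most

$$\Pr(N<n/4)+\frac{5\kappa r+\nu}{\sqrt{\pi\nu}}\le5\sqrt{5\kappa/\pi}+o(1)<\tfrac14$$

for large $n$.

*Step 4: the error.* For large $n$ and every $s\in[-1,1]$, the two distributions of the gamble at $s$ are within total variation distance $1/2$. The two true values differ by $|\tanh(s/2)|\ge|s|/3$. For any rule, the two expected squared errors at $s$ therefore sum to at least $\frac12\cdot\frac12\cdot s^2/9$.

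For small $\nu$ we have $\int_{-1}^1s^2\psi(s)\,ds\ge\nu$, and $Z$ lies in $\mathbb R$ with probability $1/3$. The two risks sum to at least $\nu/108$. Now (10) proves (b) with $c_0=\kappa/1080$. ∎

Because of the unused parameter $t'$, each prospect in (12) comes from a continuum of models. Two samples with the same gamble are thus related by a bijection of models that preserves normalized likelihoods and values. The lower bound therefore covers every method that obeys the *model exchangeability* of [11], even one allowed to count models. For rules that depend only on the hull, one can fix $t=t'=\frac12$, and the class becomes positive.

*Proof of (c).* For $k\ge1$ take a maximal $2^{-k}$-separated subset of $\Theta_{1/4}$ in supremum norm. Its size is $N_k\le e^{bH(2^{-k})}$. Give each member prior weight proportional to $w_\theta=(2^kN_k)^{-4}$, treating different levels as separate copies. Then $\sum_\theta w_\theta^{1/4}=1$.

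Fix $u=2^{-k}$ and a level-$k$ model $\theta^\circ$ within $u$ of $\theta^*$. The standard Hellinger and chi-square bounds give

$$\mathbb E(L_\theta/L_{\theta^*})^{1/2}\le e^{-nd_\mu(\theta,\theta^*)^2/2},\qquad \mathbb E(L_{\theta^*}/L_{\theta^\circ})\le e^{16nu^2/3}.$$

The posterior mass of $\{\theta\mid d_\mu(\theta,\theta^*)>t\}$ is at most its own fourth root. It is therefore at most the sum of $(w_\theta L_\theta/(w_{\theta^\circ}L_{\theta^\circ}))^{1/4}$ over that set. By Hölder's inequality, its expectation is at most $e^{\Gamma-nt^2/4}$, where $\Gamma=\ln(2^kN_k)+4nu^2/3$.

Integrating over $t^2$ and applying Jensen's inequality bounds the risk of the posterior mean by

$$4(\Gamma+1)/n\le C(K)\big(u^2+H(u)/n\big).$$

Rounding $u$ up to a power of two handles all $u\le1/2$, and larger $u$ is trivial. ∎

## 5 An example

A treatment succeeds with probability $p$ for all patients, except possibly those of one rare type, for whom the probability is $q\in(p,1)$. The rare type is unknown. Take types in $[0,1]$, and include the model with no exception. At most $4/u^2$ models are farther than $u/2$ from the constant model, so the entropy is at most $\ln(1+4/u^2)$.

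Suppose there is in fact no exception and types are uniformly distributed. Once one success has been observed, the most likely models attribute a success to the rare type. Their likelihood is $q/p$ times that of the constant model. The model that makes the new patient exceptional has normalized likelihood $p/q$.

The bet on success therefore has the hull of (5) at every later sample size. The same occurs with high probability if there are finitely many equally likely types and their number is much larger than $n^2$.

Take $p=1/4$ and $q=1/2$. The logistic formula with zero premium gives

$$\alpha(x)=\max\{1/3,\ 1/2\}=1/2,\qquad \beta(x)=1.$$

Its price is $1/3$, however much data is collected. Formula (6) gives the true value $1/4$.

Applying this example, or its reflection, to a violation of condition (ii) gives a dichotomy. By continuity the violation can be taken with $0<p<q<1$.

**Corollary 2** *A binary utility either attains the optimal rate of Theorem 4 for every $H$ considered there, or fails to learn a positive class with entropy at most $\ln(1+4/u^2)$.*

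The coin example of [11] does not reveal this difference, as Table 2 shows. The remaining counts follow by symmetry.

| Successes in 10 tosses | 0 | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|---|
| Logistic formula, zero premium | .037 | .148 | .249 | .349 | .450 | .500 |
| Formula (6), $\rho=1/2$ | .035 | .140 | .237 | .332 | .428 | .500 |
| Jeffreys prior | .045 | .136 | .227 | .318 | .409 | .500 |

Table 2: Price of a bet on success at the next toss

## 6 Related works

Likelihood gambles, binary utility and the ambiguity premium are due to Giang and Shenoy and to Giang [11, 12]. Cattaneo [6] studies a broad family of likelihood decision functions and proves consistency and efficiency under regularity conditions. His minimax plausibility-weighted loss criterion, with loss $1-v$, ranks actions by $\underline v$. Marinacci [16] and Epstein and Schneider [8] give conditions under which ambiguity fades with repeated sampling. These works establish learning under assumptions on the models. Theorem 1 gives a necessary and sufficient condition on the rule for learning all learnable positive classes.

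The principle also tests other uses of relative likelihood. Epstein and Schneider [8] and Löhr et al. [15] retain the models whose likelihood ratio exceeds a threshold. For any fixed threshold below one, choose $p/q$ above it in Section 5. The retained values then include both $p$ and $q$ at every large sample size. Similarly, the upper expectation under the likelihood-based belief function [7] remains $p+(p/q)(q-p)$.

The quantities $M(y)$ are the unnormalized predictions of sequential and predictive normalized maximum likelihood [9, 19]. Adding a virtual observation and using exchangeability is an idea we borrow from Venn prediction [22] and from Mourtada and Gaïffas [17]. Their risk bound for a related predictor is in terms of its normalizing constant. Lemma 2 instead bounds the whole bracket by the in-sample error of likely models. With two outcomes, normalized maximum likelihood gives the price $\overline v/(1+\overline v-\underline v)$. This is bracketed, so Theorems 1 and 4 apply to it.

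Lemma 1 is a form of classical learnability results [1], with a counting argument from [2]. Our stars adapt the star number of Hanneke and Yang [13] to probabilities near zero and one. The argument for Theorem 4(c) follows the standard net construction [10, 23].

The entropy integral, and the chaining method in Theorem 4(a), come from the theory of minimum contrast estimation. Birgé and Massart [4] showed that such estimators can be suboptimal on large classes. Further examples concern conditional maximum likelihood [3] and least squares [14]. We use their overfitting mechanism, together with a property of Gaussian log likelihood ratios familiar in coding theory [18]. Those lower bounds concern particular estimators. Theorem 4(b) concerns every function of the likelihood gamble, and it is sharp up to constants for each $H$ considered, including the logarithm at $\omega=2$.

## 7 Conclusion and further work

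This paper characterizes the continuous pricing rules for likelihood gambles that can learn every learnable positive class. Such a rule may respond to ambiguity only when one more observation could change the most likely model. Within the framework of [11], this excludes a constant ambiguity premium and leads to the closed form (6). For two outcomes we have also determined which classes these preferences learn, and the exact order of the worst-case risk without a prior.

Our results assume independent cases and a true model in the class. Adaptively chosen covariates and misspecified classes remain to be studied, as does Theorem 3 for more than two outcomes. The lower bound in Theorem 4 uses an unknown covariate distribution. We do not know whether it holds for one fixed distribution known to the decision maker.
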